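# A Critical Reaction Gain for Linear-Quadratic Tracking of Unknown Reactive Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a robot can track a target whose unknown dynamics react to the robot. Regret is measured against the non-causal controller that knows the realized target trajectory. The target has a bounded, measured state and Lipschitz dynamics with a known Lipschitz bound.

Our main result concerns quadratic costs and linear robots whose input is a fixed scalar combination of consecutive positions, such as single and double integrators. For every such robot we identify an exact threshold $\gamma_c$ on the target's reaction gain. Below it, regret $O(T^{1-c})$ with $c>0$ is achievable against targets without switches or disturbances. Above it, the minimax regret is $\Theta(T/\log T)$, once the target's state dimension and Lipschitz bound exceed constants independent of $T$. For the single integrator with control weight $r$, the threshold is $\gamma_c=1+1/(4r)$.

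The upper bound $O(T/\log T)$ needs no gain restriction, and it extends to nonlinear robots under boundedness and sensitivity assumptions on their predictive controller. With $\kappa$ switches and total disturbance $E$, both unknown, it becomes $O\big(T/\log(e+T/(1+\kappa+E))\big)$. This is also tight for the linear robots above the threshold. We do not claim computational efficiency.

## 1. Introduction

Robots in pursuit, traffic, and crowd navigation track objects that respond to them. A common design is to learn a predictor of the target online and pass its forecasts to model predictive control (MPC). Navsalkar, Zhou, and Tzoumas (2026) prove that such a design has regret $O(T^{3/4})$ when one of its random-feature predictors is exact. Their analysis requires the target to ignore the robot. They test an evading target experimentally, and list guarantees with the robot's state among the predictor's inputs as their first direction for future work.

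Reaction creates a loop that runs backward in time. A predictive controller moves in anticipation of the target. The target responds to that movement, and the controller must anticipate the response too. The correct input now can therefore depend on events far beyond the controller's own look-ahead. Meanwhile, errors in a learned Lipschitz model can grow geometrically, so $T$ observations may support forecasts only about $\log T$ steps ahead. The achievable regret depends on whether the backward loop fades within that time.

*Contributions:* We show that no regret is achievable against reactive Lipschitz targets, and we locate the gain at which the backward loop stops fading.

1. **No regret at any gain (Theorem 1).** Consider a nonlinear robot whose predictive controller satisfies Assumptions 1 and 2, and a target with bounded, measured state and known Lipschitz bound. A deterministic algorithm achieves regret $O\big(T/\log(e+T/(1+\kappa+E))\big)$ without knowing the number of switches $\kappa$ or the total disturbance $E$.
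2. **An exact threshold (Theorem 2).** Each linear-quadratic robot of Definition 3 has a critical gain $\gamma_c$. Below it, regret $O(T^{1-c})$ is achievable when $\kappa=E=0$. Above it, and for large enough target dimension and Lipschitz bound, Theorem 1 is optimal in $T$, $\kappa$, and $E$, even among randomized algorithms.
3. **The value of the threshold (Proposition 1).** The critical gain is finite and strictly larger than the small-gain limit. For the single integrator it equals $1+1/(4r)$ in every spatial dimension.

*Comparison with Navsalkar et al. (2026):* We keep their definition of regret, in which the comparator is evaluated on the realized target trajectory. We remove the independence of the target from the robot, and replace the finite-feature model by arbitrary Lipschitz dynamics. Their average regret vanishes for $\kappa=o(\sqrt T)$, and ours for $\kappa=o(T)$. Their rate is faster on their smaller class. Our lower bound shows that no polynomial improvement over linear regret extends to general reactive Lipschitz targets.

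*Structure of the Paper:* Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents the method, Section 5 states the guarantees, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Work

**Online learning for tracking and control.** Tsiamis et al. (2024) bound dynamic regret for time-varying linear autoregressive targets. Zhou and Tzoumas (2025) learn state-dependent disturbances with random features, assuming stability of MPC under the learned models. Foster and Simchowitz (2020) and Xu (2026) allow adversarial disturbances but compete with causal policies. We compete with a non-causal policy on a trajectory that the robot's own inputs help to create.

**Control with predictions.** For exogenous signals, the cost of a finite preview typically decays exponentially in its length (Yu et al., 2020; Zhang et al., 2021). Our proofs show that exponential decay survives reaction below $\gamma_c$ and can fail above it.

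**Self-fulfilling and performative prediction.** Obtaining a correct forecast of a responsive system from Brouwer's theorem is an idea of Grunberg and Modigliani (1954) and Simon (1954). Uniqueness of forward-looking equilibria is classical in linear models (Blanchard and Kahn, 1980). Perdomo et al. (2020) and Cai et al. (2024) prove convergence to stable predictors and controllers under small-sensitivity conditions. Farina and Perdomo (2026) remove such conditions for mixtures of predictors. Anagnostides et al. (2026) study computation beyond the contractive regime, and Mahrous and Di Pietro (2026) study a threshold for multi-agent retraining. Our threshold concerns the regret of all algorithms, and it lies strictly beyond the contractive regime.

**Robust and adaptive control.** Our lower bound follows the spirit of necessity proofs for small-gain conditions (Shamma, 1994), and it uses a known causal interpolation lemma (Poolla et al., 1994). Here the nominal operator is non-causal, and the construction must control every approximate equilibrium of a nonlinear loop. Xie and Guo (2000) found a critical Lipschitz constant for a different question, the stabilization of an unknown scalar plant. Our model update is a variant of Lipschitz set-membership estimation (Milanese and Novara, 2004).

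## 3. Tracking Reactive Dynamics With Predictive Control

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|v\|_t=(\sum_{s=1}^t|v_s|^2)^{1/2}$. The map $\operatorname{clip}$ projects each coordinate onto $[-1,1]$. The constants $c,C>0$ may change between lines. They never depend on $T$, $\kappa$, or $E$.

The robot has known continuous dynamics $x_{t+1}=f(x_t,u_t)$. The target senses $p_t$, a fixed linear function of $x_t$. The target's state is $\xi_t\in[-1,1]^d$, and the first $m$ coordinates form its position $y_t$. The state evolves as

$$
\xi_{t+1}=\operatorname{clip}\big(h_t(\xi_t,p_t)+w_t\big). \tag{1}
$$

Each $h_t$ is unknown, takes values in $[-1,1]^d$, and is $L$-Lipschitz in the maximum norm, for a known $L\ge1$. Histories of the target and the robot can be stacked in $\xi_t$. The robot measures $x_t$ and $\xi_t$ before choosing $u_t$.

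A *target* is a triple $(\xi_1,h_{1:T},w_{1:T})$ fixed in advance. We assume that $h_{t+1}\ne h_t$ at most $\kappa$ times and that $\sum_t|w_t|_\infty\le E$. We set $V=1+\kappa+E$.

**Definition 1 (Reaction Gain).** Let $\Phi$ be the map from $p_{1:T}$ to $y_{1:T}$ defined by (1). The target has *gain at most $\gamma$* if, for all sequences $p,p'$ and all $t\le T$,

$$
\|\Phi(p)-\Phi(p')\|_t\le\gamma\,\|p-p'\|_{t-1}.
$$

This is the usual incremental $\ell_2$ gain. A target that ignores the robot has gain zero.

**Definition 2 (Dynamic Regret for Tracking).** Let $J_T$ be the cumulative cost and $\pi^\star$ a non-causal comparator that is given the realized trajectory $y_{1:T}$. Then

$$
\operatorname{Regret}_T=J_T(\text{algorithm};y_{1:T})-J_T(\pi^\star;y_{1:T}).
$$

The trajectory is held fixed when the comparator is evaluated. This differs from policy regret (Arora et al., 2012), in which the target would be rerun against the comparator.

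**Definition 3 (Linear-Quadratic Robot).** Fix $r>0$ and a real polynomial $a(z)=\sum_{i=0}^\nu a_iz^i$ with $\nu\ge1$, $a_0=1$, and $a_\nu\neq0$. An *LQ robot* has position $p_t\in\mathbb R^m$, with $p_t=0$ for $t\le1$, and

$$
\sum_{i=0}^\nu a_i\,p_{t+1-i}=u_t,\qquad J_T=\sum_{t=1}^T|p_t-y_t|^2+r\sum_{t=1}^{T-1}|u_t|^2 .
$$

Its comparator is the exact minimizer of $J_T$. The single and double integrators are $a(z)=1-z$ and $a(z)=(1-z)^2$.

For an LQ robot, expand on the unit circle

$$
G(z)=\frac1{1+r\,a(z)a(1/z)}=\sum_{j\in\mathbb Z}g_jz^j .
$$

Extending finite sequences by zero, define

$$
(Gv)_t=\sum_s g_{s-t}v_s,\qquad (Hv)_t=(Gv)_{t-1}.
$$

Both operators have $\ell_2$ norm at most one. Up to boundary effects, $Gy$ is the optimal path for tracking $y$ (Lemma 1). Thus $(Hy)_t$ is the optimal position that the target senses when it produces $y_t$.

**Problem 1.** Achieve sublinear regret against (1). For an LQ robot and fixed $d$ and $L$, determine how the minimax expected regret $\mathfrak R_T(\gamma,\kappa,E)$ depends on the gain bound $\gamma$. The minimum is over randomized causal algorithms.

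## 4. Method for Self-Consistent Learning and Control

The method combines a given predictive controller with a forecaster and a learner. The controller is a continuous map $u_t=\pi_t(x_t,\hat y)$, where $\hat y\in[-1,1]^{mT}$ is a forecast of the whole trajectory. MPC with horizon $N$ reads only the entries near $t$. For an LQ robot we use the controller that sets $p_{t+1}=(G\hat y)_{t+1}$.

### 4.1 Self-Consistent Forecasts

Fix a time $t_0$ and a continuous model $\hat h$ with values in $[-1,1]^d$. Take any $\hat y$ that agrees with the observed positions through $t_0$. Starting from $(x_{t_0},\xi_{t_0})$, simulate

$$
\hat x_{t+1}=f\big(\hat x_t,\pi_t(\hat x_t,\hat y)\big),\qquad \hat\xi_{t+1}=\hat h(\hat\xi_t,\hat p_t).
$$

The map from $\hat y_{t_0+1:T}$ to the simulated target positions is a continuous self-map of a cube. By Brouwer's theorem it has a fixed point, which we call a *self-consistent forecast*.

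There may be several fixed points far apart, so we commit to one for a period of time. During that period the robot's true state equals $\hat x_t$ exactly.

### 4.2 Online Learning

**Algorithm 1 (any gain).** Start with $\hat h\equiv0$ and $t_0=1$. Repeat the following *episode* until time $T$.

1. Compute a self-consistent forecast $\hat y$, with simulated states $\hat\xi$.
2. Apply $u_t=\pi_t(x_t,\hat y)$ until the first time $t_1$ with $\sum_{s=t_0+1}^{t_1}|\xi_s-\hat\xi_s|_\infty\ge1$.
3. Choose $t\in[t_0,t_1)$ maximizing $|\xi_{t+1}-\hat h(z_t)|_\infty$, where $z_t=(\xi_t,p_t)$.
4. For every $z$ and coordinate $i$, replace $\hat h_i(z)$ by its projection onto the interval with center $\xi_{t+1,i}$ and radius $2L|z-z_t|_\infty$. Set $t_0=t_1$.

The update takes a median of three $2L$-Lipschitz functions, and the new value lies between $\hat h_i(z)$ and $\xi_{t+1,i}$. Hence $\hat h$ remains $2L$-Lipschitz with values in $[-1,1]^d$.

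**Algorithm 2 (LQ robot, known gain bound $\gamma$, and $\kappa=E=0$).** Let

$$
k=\max\Big\{1,\Big\lfloor \frac{\log T}{4(d+m)\log(2eL)}\Big\rfloor\Big\}.
$$

At each time $t_i=1+ik$, for $i\ge0$, do the following.

1. Choose an $L$-Lipschitz model that reproduces all observed transitions and has gain at most $\gamma$ from $\xi_1$. The true map is one such model.
2. Compute a self-consistent forecast for this model and follow it for $k$ steps.

## 5. Performance Guarantees

We first treat general robots, under two assumptions whose constants do not depend on $T$.

**Assumption 1 (Boundedness).** There is $B\ge1$ such that the controller keeps $|p_t|_\infty\le B$, whichever forecasts it receives.

**Assumption 2 (Sensitivity to Forecasts).** There are $C_0$ and weights $\beta_j\ge0$, with $\sum_{j\in\mathbb Z}(1+|j|)\beta_j<\infty$, such that the following holds. For every trajectory $y$, if the forecast $\hat y^{(t)}$ is used at time $t$, then

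$$
\operatorname{Regret}_T\le C_0+\sum_{t=1}^{T-1}\sum_{s=1}^T\beta_{s-t}\,|\hat y^{(t)}_s-y_s|_\infty .
$$

Navsalkar et al. (2026) derive this inequality for MPC, with $N$ nonzero weights, from their Assumptions 1–3. That part of their proof does not use the independence of the target. We require its constants to be uniform over trajectories. Every LQ robot satisfies both assumptions (Lemma 1).

**Theorem 1 (No Regret Against Reactive Targets).** Under Assumptions 1 and 2, Algorithm 1 achieves, for every target (1),

$$
\operatorname{Regret}_T\le\frac{C\,T}{\log(e+T/V)}.
$$

We next determine when this slow rate is necessary.

**Definition 4 (Critical Gain).** For an LQ robot, let $\gamma_n$ be the least $\gamma$ for which some nonzero $\mathbb R^m$-valued sequence $v$, supported in $[1,n]$, satisfies

$$
\|v\|_t\le\gamma\|Hv\|_t\qquad\text{for } t=1,\dots,n. \tag{2}
$$

Set $\gamma_n=\infty$ if there is no such $\gamma$. Otherwise the minimum is attained, by compactness. The *critical gain* is $\gamma_c=\inf_n\gamma_n$.

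By Lemma 3, condition (2) says that a causal linear reaction of gain $\gamma$ can produce the maneuver $v$ solely because the robot expects it. The number $\gamma_c$ depends only on $a$, $r$, and $m$.

**Theorem 2 (Sharp Threshold).** Fix an LQ robot.

**(i)** If $\gamma<\gamma_c$, then for every $d$ and $L$ there are $c,C>0$ such that Algorithm 2 gives

$$
\mathfrak R_T(\gamma,0,0)\le C\,T^{1-c}.
$$

**(ii)** If $\gamma>\gamma_c$, then there are $d_0$ and $L_0$, depending only on the robot and $\gamma$, such that for $d\ge d_0$, $L\ge L_0$, and all $T,\kappa,E$,

$$
\frac{c\,T}{\log(e+T/V)}-C\;\le\;\mathfrak R_T(\gamma,\kappa,E)\;\le\;\frac{C\,T}{\log(e+T/V)}.
$$

In particular, $\mathfrak R_T(\gamma,0,0)=\Theta(T/\log T)$.

**Corollary 1 (Switching and Model Error).** In the setting of Theorem 2(ii), sublinear regret is achievable if and only if $\kappa+E=o(T)$. If $\kappa=0$ and $|w_t|_\infty\le\varepsilon\le1/2$ for all $t$, the minimax average regret as $T\to\infty$ is of order $1/\log(1/\varepsilon)$. The latter holds even when the robot knows $h$.

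For non-reactive targets, Navsalkar et al. (2026) bound the limiting average regret linearly in the error of their multi-step predictors. Above the threshold, squaring the one-step model error improves the worst-case average regret by only a constant factor.

**Proposition 1 (Value of the Critical Gain).** For every LQ robot, $1/\|G\|<\gamma_c<\infty$. For every $\mu\ge1$ such that $G$ has no pole in $1\le|z|\le\mu$,

$$
\gamma_c\ge\frac{\mu}{\max_{|z|=\mu}|G(z)|}. \tag{3}
$$

For the single integrator, in every dimension $m$,

$$
\gamma_c=1+\frac1{4r}.
$$

For example, a single integrator with $r=1/20$ has small-gain limit $1$ and critical gain $6$.

## 6. Conclusion

Committing to self-consistent forecasts gives no regret against reactive Lipschitz targets with measured state, under Assumptions 1 and 2 and sublinear switching and disturbance. For LQ robots, the worst-case rate changes from polynomial to $T/\log T$ at the gain where finite self-fulfilling maneuvers become possible.

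*Future work:* First, the case $\gamma=\gamma_c$ and the best exponent below the threshold remain open, as does the extension of Theorem 2(i) to switches and disturbances. Second, our $d_0$ and $L_0$ depend on $\gamma$, and the threshold for a fixed small target dimension could be larger. Finally, both algorithms solve fixed-point problems, and Algorithm 2 also searches a function class, so efficient implementations would need more structure.

## Appendix

### A.1 Proof of Theorem 1

*Step 1 (each episode costs a constant).* An episode's forecast is exact through $t_0$. Its errors on $(t_0,t_1]$ sum to at most $3$, and each later error is at most $2$. The episode therefore contributes at most $3\sum_j\beta_j+2\sum_{j\ge1}j\beta_j$ to the bound in Assumption 2. The same holds for a final, incomplete episode. It suffices to bound the number $n$ of completed episodes, and we may assume $n\ge1$.

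*Step 2 (a short episode exposes a large error).* Let episode $i$ have length $\ell_i$, and let $\epsilon_i\le2$ be its largest one-step error. Since $\hat p_s=p_s$ during the episode,

$$
|\xi_{s+1}-\hat\xi_{s+1}|_\infty\le\epsilon_i+2L\,|\xi_s-\hat\xi_s|_\infty .
$$

The stopping rule then gives

$$
1\le\epsilon_i\sum_{j=1}^{\ell_i}(2L)^j\le\epsilon_i(2L)^{2\ell_i}. \tag{4}
$$

*Step 3 (large errors are rare).* Let $\mathcal Z$ be the box of pairs $(\xi,p)$ with $|\xi|_\infty\le1$ and $|p|_\infty\le B$, and let $D$ be its dimension. Consider an update at the transition $t$, with error $\epsilon$. Put $w=|w_t|_\infty$ and

$$
\Psi=\sum_{j=1}^d\int_{\mathcal Z}|\hat h_j(z)-h_{t,j}(z)|\,dz .
$$

Write $\varrho=|z-z_t|_\infty$. The value $h_{t,j}(z)$ is within $w+L\varrho$ of $\xi_{t+1,j}$, so it is within $w$ of the interval used in the update. Projection is nonexpansive, so no integrand increases by more than $w$.

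Suppose $w\le\epsilon/4$. Take the coordinate attaining $\epsilon$, and any $z$ with $\varrho\le\epsilon/(16L)$. Before the update, the integrand is at least $\epsilon-w-3L\varrho\ge9\epsilon/16$. Afterward it is at most $w+3L\varrho\le7\epsilon/16$. Such points fill a volume of at least $(\epsilon/(16L))^D$ in $\mathcal Z$. The change in $\Psi$ is therefore at most

$$
Cw-c\,\epsilon^{D+1}.
$$

If $w>\epsilon/4$, the same bound holds with a larger $C$, because then $\epsilon^{D+1}\le2^{D+2}w$.

The potential always lies in $[0,2d\operatorname{vol}\mathcal Z]$. The reference map $h_t$ changes between updates at most $\kappa$ times, and different updates use different transitions. Summing over updates gives $\sum_i\epsilon_i^{D+1}\le CV$.

*Step 4 (counting episodes).* Let $b=2(D+1)\log(2L)$ and $u=T/n\ge1$. By (4), Jensen's inequality, and $\sum_i\ell_i\le T$,

$$
CV\ge\sum_ie^{-b\ell_i}\ge ne^{-bu}\ge Te^{-(b+1)u}.
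$$

Together with $u\ge1$, this yields $u\ge c\log(e+T/V)$. ∎

### A.2 Proof of Theorem 2(i)

We use two lemmas, proved in A.5 and A.6.

**Lemma 1 (LQ Robots).** Every LQ robot satisfies Assumptions 1 and 2, and for all inputs,

$$
\tfrac12\|p-Gy\|_T^2-C\le\operatorname{Regret}_T\le C\|p-Gy\|_T^2+C. \tag{5}
$$

Moreover, $g_{-j}=g_j$, and:

- (a) $|g_j|\le C\rho^{|j|}$ for some $\rho\in(0,1)$.
- (b) There is $A$ such that $\max_{l\le j<l+\nu}|g_j|\ge e^{-Al}$ for all $l\ge1$.
- (c) There are $\rho_0\in(0,1)$ and an integer $i_0\ge0$ such that $\omega_j=j^{i_0}\rho_0^j$ satisfies $0<\limsup_{j\to\infty}|g_j|/\omega_j<\infty$.

**Lemma 2 (Decay Below the Threshold).** Let $\gamma<\gamma_c$. There are integers $\Lambda$ and $l_0$ such that the following holds for all $l\ge l_0$. If $v$ is supported in $[1,\infty)$, satisfies $|v_s|\le1$ for all $s$, and

$$
\|v\|_t\le\gamma\|Hv\|_t+e^{-\Lambda l}\qquad\text{for }1\le t\le\Lambda l,
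$$

then $\|v\|_l\le e^{-l}$.

We may assume that $T$ is large. Let $\Phi_i$ be the input-output map of the model chosen at $t_i$. Let $\hat y^i$ be its forecast and $\hat p^i$ the planned path. Then $\hat y^i=\Phi_i(\hat p^i)$, where $\hat p^i$ equals $p$ through $t_i$ and equals $G\hat y^i$ afterward. The realized path agrees with $\hat p^i$ through $t_{i+1}$.

*Step 1 (most blocks are predicted accurately).* Partition $\mathcal Z$ into cells of side at most $\delta=(2eL)^{-2k}$. By the choice of $k$, at most $C\sqrt T$ cells are needed. Call block $i$ *good* if $t_{i+2}\le T$ and every $z_t$ with $t_i\le t<t_{i+2}$ lies in a cell visited before $t_i$. All but $C\sqrt T$ blocks are good.

Fix a good block. At each of these points $z_t$, models $i$ and $i+1$ are within $2L\delta$ of the true map. When either model is driven by the realized $p$, its state error $b_s$ vanishes through $t_i$ and then obeys $b_{s+1}\le Lb_s+2L\delta$. Hence, for $s\le t_{i+2}$,

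$$
|\Phi_i(p)_s-y_s|_\infty,\ \ |\Phi_{i+1}(p)_s-y_s|_\infty\ \le\ \delta(2L)^{2k}=e^{-2k}. \tag{6}
$$

*Step 2 (consecutive forecasts agree).* Move the time origin to $t_{i+1}$. Write $\hat y^i-\hat y^{i+1}=v^0+v$, where $v^0$ is supported at times $\le0$ and $v$ at times $\ge1$. By (6), the $\ell_2$ norm of $v^0$ is at most $\sqrt{mk}\,e^{-2k}$. Decompose

$$
\hat y^i-\hat y^{i+1}=\big[\Phi_i(\hat p^i)-\Phi_i(\hat p^{i+1})\big]+\big[\Phi_i(\hat p^{i+1})-\Phi_{i+1}(\hat p^{i+1})\big].
$$

The difference $\hat p^i-\hat p^{i+1}$ vanishes at times $\le0$ and equals $G(v^0+v)$ afterward. We apply the gain bound of model $i$ to the first bracket and (6) to the second. For $1\le t\le k$, this gives

$$
\|v\|_t\le\gamma\|Hv\|_t+(\gamma+2)\sqrt{mk}\,e^{-2k}.
$$

For large $k$, Lemma 2 applies to $v/(2\sqrt m)$ with $l=\lfloor k/\Lambda\rfloor$. It gives $\|v\|_l\le2\sqrt m\,e^{-l}$.

*Step 3 (regret).* Return to the original time axis. Step 2 and (6) give $|\hat y^i_s-y_s|\le Ce^{-l}$ for all $s\le t_{i+1}+l$. By Lemma 1(a), for $t_i<t\le t_{i+1}$,

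$$
|p_t-(Gy)_t|=|(G(\hat y^i-y))_t|\le C(e^{-l}+\rho^l).
$$

In the remaining blocks this quantity is at most $C$. By (5),

$$
\operatorname{Regret}_T\le Ck\sqrt T+CT(e^{-2l}+\rho^{2l}).
$$

Both $k$ and $l$ are of order $\log T$, which proves the claim. ∎

### A.3 Proof of Theorem 2(ii) and Corollary 1

The upper bounds follow from Theorem 1 and Lemma 1. For the lower bound, we build a chain of reactions that passes a sign backward in time without loss. We then hide that sign from the robot until about $\log T$ steps before it is used. The following known lemma is proved in A.7 for completeness.

**Lemma 3 (Causal Interpolation; see Poolla et al., 1994).** If $v,q\in\mathbb R^{nm}$ satisfy $\|v\|_t\le\gamma\|q\|_t$ for all $t\le n$, then $v=\Delta q$ for a block lower triangular matrix $\Delta$ with $\|\Delta\|\le\gamma$.

*Step 1 (a resonant scalar channel).* Choose $n$ with $\gamma_n<\gamma$, and let $H_n$ be the compression of $H$ to $[1,n]$. Lemma 3 gives a block lower triangular $\Delta$ with $\|\Delta\|\le\gamma_n$ and $\det(I-H_n\Delta)=0$.

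For $0\le\theta<1$, a nonzero solution of $v=\theta\Delta H_nv$ would contradict the minimality of $\gamma_n$. We can therefore define the rational matrix functions

$$
N=(I-\theta H_n\Delta)^{-1},\qquad R=NH_n .
$$

The logarithmic derivative of $\det(I-\theta H_n\Delta)$ equals

$$
-\operatorname{tr}(R\Delta)=-\sum_{i\le i'}\operatorname{tr}(R_{ii'}\Delta_{i'i}),
$$

and it has a pole at $\theta=1$. Hence some block $R_{ii'}$ with $i\le i'$ has a pole there. Choose generic unit vectors $\alpha,\alpha'\in\mathbb R^m$, so that $\alpha^\top R_{ii'}\alpha'$ has a pole at $1$ and $\alpha^\top\alpha'\neq0$.

Let $b\in\mathbb R^{nm}$ carry $\alpha$ in block $i$, and let $b'$ carry $\alpha'$ in block $i'$, with zeros elsewhere. Set

$$
\lambda=\frac1{b^\top Rb'},\qquad Y^\star=\lambda\,(b'+\theta\Delta Rb').
$$

Then $\lambda\to0$ as $\theta\uparrow1$.

*Step 2 (coupling between windows).* For a period $P>n+1$, let $H^\pm$ be the $n\times n$ block matrices whose $(s,s')$ block is $g_{\pm P+s'-s+1}I$. They describe the effect of the next and previous windows on the current one. Both have norm $O(\omega_P)$.

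By Lemma 1(c), there is an infinite set $\mathcal P$ of periods along which $H^+/\omega_P$ converges to a matrix $\Gamma$ with $b^\top\Gamma b'\ne0$. The rational function

$$
\theta\mapsto b^\top N\Gamma(b'+\theta\Delta Rb')
$$

is nonzero at $\theta=0$, so it has finitely many zeros. Fix $\theta<1$ avoiding these zeros, and close enough to $1$ that $\gamma':=\gamma_n+|\lambda|<\gamma$. For large $P\in\mathcal P$, the number $c_P=b^\top NH^+Y^\star$ then satisfies

$$
|c_P|\ge c\,\omega_P. \tag{7}
$$

Since $\theta\gamma_n<\gamma_n$, compactness and homogeneity give a constant $C_1$ such that

$$
|Y|\le C_1\max_{t\le n}\big(\|Y\|_t-\theta\gamma_n\|H_nY\|_t\big)\qquad\text{for all }Y\in\mathbb R^{nm}. \tag{8}
$$

Set $\delta=1/(4C_1|\lambda|)$, and let $\operatorname{sat}$ be the projection onto $[-\delta,\delta]$. We choose $P\in\mathcal P$ last. The constants in $O(\cdot)$ below do not depend on $P$.

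*Step 3 (the target and its gain).* Window $k\ge0$ consists of the times $kP+2,\dots,kP+n+1$. Outside the windows, $y_t=0$. Let $Y_k$ stack $y_t$ over window $k$, with $Y_{-1}=0$, and let $S_k$ stack the sensed positions $p_{t-1}$. Each window has one of three instructions: *wait*, $+$, or $-$. Define

$$
Z_k=\operatorname{clip}(S_k)-H^-Y_{k-1},\qquad Y_k=\operatorname{clip}(\theta\Delta Z_k+\lambda q_kb'), \tag{9}
$$

where $q_k=\operatorname{sat}(b^\top Z_k)$ under *wait*, and $q_k=\pm\delta$ under $\pm$.

This rule is causal, because $\Delta$ is block lower triangular and $i\le i'$. The map $Z_k\mapsto Y_k$ is $\gamma'$-Lipschitz on every initial segment of the window. For fixed instructions and any two robot paths, it follows that

$$
\|y-y'\|_t\le\gamma'\big(\|p-p'\|_{t-1}+\|H^-\|\,\|y-y'\|_t\big).
$$

The gain is thus at most $\gamma'/(1-\gamma'\|H^-\|)$, which is at most $\gamma$ for large $P$.

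*Step 4 (the sign travels backward).* Let $\epsilon_k$ stack $p_{t-1}-(Gy)_{t-1}$ over window $k$. Call the window *accurate* if $|\epsilon_k|\le\omega_P^2$.

Windows at distance two or more contribute $O(\omega_{2P})=O(\omega_P^2)$ to $Hy$ on window $k$. This holds whatever the robot does in those windows, because $y$ is bounded. In an accurate window, therefore,

$$
S_k=H_nY_k+H^-Y_{k-1}+H^+Y_{k+1}+O(\omega_P^2). \tag{10}
$$

By (9) and (10), for every $t\le n$,

$$
\|Y_k\|_t\le\theta\gamma_n\|H_nY_k\|_t+|\lambda|\delta+O(\omega_P).
$$

Now (8) gives $|Y_k|\le1/4+O(\omega_P)$, and (10) gives the same bound for $|S_k|$. For large $P$, neither clip in (9) is active. Hence

$$
Z_k=H_nY_k+F_k,\qquad F_k=H^+Y_{k+1}+O(\omega_P^2).
$$

Substituting (9) and solving gives $Z_k=\lambda q_kRb'+NF_k$. By the definitions of $\lambda$ and $Y^\star$,

$$
b^\top Z_k-q_k=b^\top NF_k,\qquad Y_k=q_kY^\star+O(\omega_P).
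$$

These identities hold under each of the three instructions. If windows $k$ and $k+1$ are both accurate, they combine to give

$$
b^\top Z_k-q_k=c_P\,q_{k+1}+O(\omega_P^2). \tag{11}
$$

Using (7), fix $P$ so large that the error term in (11) is smaller than $|c_P|\delta$. Observe that $s-\operatorname{sat}(s)>0$ forces $\operatorname{sat}(s)=\delta$, and that $s-\operatorname{sat}(s)<0$ forces $\operatorname{sat}(s)=-\delta$. So if window $k$ waits, both windows are accurate, and $|q_{k+1}|=\delta$, then

$$
q_k=\operatorname{sgn}(c_P)\,q_{k+1}. \tag{12}
$$

*Step 5 (hiding the instructions in Lipschitz dynamics).* Fix an integer $K\ge1$. Let $\iota_t\in\{0,1,2\}$ encode the instruction of window $\lfloor t/P\rfloor$. Let $(\tau_t)$ be a binary sequence of period $2^K$ in which each word of length $K$ occurs once per period (de Bruijn, 1946). Define digits $o_t=2\iota_t+\tau_t\in\{0,\dots,5\}$ and a register

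$$
\zeta_t=\sum_{j=0}^{K-1}o_{t+j}\,12^{-j-1}\in[0,1].
$$

If two registers first differ in digit $j$, their distance is at least $\frac12 12^{-j-1}$, and the distance between their successors is at most $\frac12 12^{1-j}$. This gives two ways to generate the register.

- *By switching.* Over any $2^K$ consecutive times the registers are distinct. On them, $\zeta_t\mapsto\zeta_{t+1}$ is a well-defined $144$-Lipschitz map. We need at most $\lceil T/2^K\rceil-1$ switches and no disturbance. The choice $K=\max\{1,\lceil\log_2(T/(\kappa+1))\rceil\}$ is admissible.
- *By disturbance.* Deleting the first digit and appending zero is a fixed $144$-Lipschitz map. The new digit enters as a disturbance of size at most $5\cdot12^{-K}$. For $E>0$, the choice $K=\max\{1,\lceil\log_{12}(5T/E)\rceil\}$ is admissible.

Since $V\le2\max\{1+\kappa,E\}$, the smaller of these choices satisfies $K\le C\log(e+T/V)$.

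Let the target's state be

$$
\xi_t=\big(y_t,\dots,y_{t-2P},\ \operatorname{clip}(p_{t-1}),\dots,\operatorname{clip}(p_{t-n}),\ (t\bmod P)/P,\ \zeta_t\big),
$$

with zeros for entries before time $1$. For each clock value and first digit, (9) makes $y_{t+1}$ a bounded Lipschitz function of $(\xi_t,p_t)$. Distinct clock values, and registers with distinct first digits, are separated by fixed distances. The state update is therefore $L_0$-Lipschitz on the set where the clock and register take their permitted values.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extending each coordinate and clipping gives a target of the form (1). Its dimension $d_0$ and its constant $L_0$ do not depend on $K$, $T$, or the instructions. For $d>d_0$, append zero coordinates.

*Step 6 (regret).* Group the windows into epochs. Each epoch has $K+1$ waiting windows, followed by one window whose instruction is an independent fair sign $\sigma$.

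Consider an epoch that starts with window $k$. Observations through time $t$ depend only on the algorithm's randomness and the digits through $t+K-1$. The value $q_k$ is determined by time $kP+n$, while $\sigma$ first enters the digit at time $(k+K+1)P>kP+n+K-1$. Thus $q_k$ is independent of $\sigma$.

If every window of the epoch is accurate, then (12) gives $q_k=\operatorname{sgn}(c_P)^{K+1}\sigma\delta$. This event has probability at most $1/2$. Therefore, for every algorithm,

$$
\mathbb E\,\|p-Gy\|_T^2\ge\frac{\omega_P^4}2\Big\lfloor\frac T{(K+2)P}\Big\rfloor .
$$

Some fixed choice of signs gives at least this expectation. By (5), its expected regret is at least $cT/K-C$. This proves Theorem 2(ii) and the first claim of Corollary 1.

For the second claim, use the disturbance construction with $K=\lceil\log_{12}(5/\varepsilon)\rceil$. Its map $h$ does not depend on the signs, so it may be revealed to the robot. The matching upper bound is Theorem 1 with $E=\varepsilon T$. ∎

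### A.4 Proof of Proposition 1

*Finiteness.* By Lemma 1(b), $g_n\ne0$ for some $n\ge1$. A unit pulse at time $n$ satisfies (2) with $\gamma=1/|g_n|$.

*Lower bound.* Let $v$ satisfy (2), and put $M(\mu)=\mu^{-1}\max_{|z|=\mu}|G(z)|$. The weights $\mu^{-2t}$ are nonincreasing. Summation by parts, followed by Parseval's identity, gives

$$
\sum_{t=1}^n\mu^{-2t}|v_t|^2\le\gamma^2\sum_{t=1}^n\mu^{-2t}|(Hv)_t|^2\le\gamma^2M(\mu)^2\sum_{t=1}^n\mu^{-2t}|v_t|^2 .
$$

This proves (3).

Since $G(1/z)=G(z)$ and the coefficients are real, $|G(\mu e^{i\phi})|^2$ is smooth and even in $\log\mu$ near $\mu=1$. Hence $M(\mu)\le(\|G\|+O(\log^2\mu))/\mu$, which is smaller than $\|G\|$ for $\mu$ slightly above $1$. So $\gamma_c>1/\|G\|$.

*Single integrator.* Here $G(z)=(1+2r-rz-r/z)^{-1}$. Its poles are real and all $g_j$ are positive. Up to the outer pole, therefore,

$$
1/M(\mu)=(1+2r)\mu-r\mu^2-r .
$$

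Taking $\mu=1+1/(2r)$ gives $\gamma_c\ge1+1/(4r)$.

For the converse, work along one axis. For $n\ge3$, put

$$
\varrho=\frac{1+2r}{2r\cos(\pi/n)},\qquad\bar\gamma=r(\varrho^2-1).
$$

Let $q_t=\varrho^t\sin(\pi t/n)$ for $0\le t\le n$, and let $q_t=0$ otherwise. Set $v_t=\bar\gamma q_{t-1}\ge0$. Then

$$
(1+2r)q_t-rq_{t-1}-rq_{t+1}\le v_t\qquad\text{for all }t .
$$

Indeed, equality holds for $1\le t\le n-1$, and the left side is nonpositive elsewhere. Applying the positive operator $G$ gives $q\le Gv$. Hence $0\le v_t\le\bar\gamma(Hv)_t$, and $\gamma_n\le\bar\gamma$. As $n\to\infty$, $\bar\gamma\to1+1/(4r)$. ∎

### A.5 Proof of Lemma 1

*The kernel.* Write $G(z)=z^\nu/Q(z)$. The polynomial $Q$ has degree $2\nu$, satisfies $Q(0)\ne0$, and has no zero on the unit circle. By the symmetry $G(1/z)=G(z)$, we have $g_{-j}=g_j$, and exactly $\nu$ zeros of $Q$ lie outside the circle.

By partial fractions, $(g_j)_{j\ge0}$ is a nonzero sum of terms $P_i(j)z_i^{\,j}$, with polynomials $P_i$ and distinct $z_i$ satisfying $0<|z_i|<1$. This gives (a). The sequence obeys a recurrence of order $\nu$ with an invertible companion matrix and a nonzero initial vector, which gives (b).

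For (c), let $\rho_0=\max_i|z_i|$, and let $i_0$ be the largest degree of $P_i$ among the terms of that modulus. Then $g_j/\omega_j$ is a nonzero trigonometric sum plus $o(1)$. Such a sum is bounded and has positive mean square.

*The regret.* As a function of $(p_2,\dots,p_T)$, the cost is quadratic with Hessian $2W$, where $I\preceq W\preceq CI$. Its minimizer satisfies $Wp^\star=y$, and

$$
\operatorname{Regret}_T=(p-p^\star)^\top W(p-p^\star).
$$

The restriction of $Gy$ to $[2,T]$ satisfies the same linear equations in rows $\nu+2\le t\le T-\nu$. In each of the at most $2\nu$ remaining rows its residual is bounded. Thus $\|p^\star-Gy\|_T\le C$, and (5) follows.

*The assumptions.* The controller $p_{t+1}=(G\hat y^{(t)})_{t+1}$ keeps $|p_t|_\infty\le\sum_j|g_j|$, which is Assumption 1. Since all errors are bounded,

$$
|p_{t+1}-(Gy)_{t+1}|^2\le C\sum_s|g_{s-t-1}|\,|\hat y^{(t)}_s-y_s|_\infty .
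$$

Together with (5) and (a), this gives Assumption 2. ∎

### A.6 Proof of Lemma 2

We may assume $\gamma>0$. Choose $\eta\in(0,1/2)$ so small that

$$
\frac{\gamma+\eta}{1-\eta}\qquad\text{and}\qquad\frac{\gamma(1+\eta)}{1-(2\gamma+1)\eta} \tag{13}
$$

both lie in $(0,\gamma_c)$. Suppose that $\|v\|_l>e^{-l}$. We will construct a nonzero, finitely supported solution of (2) whose gain is the larger number in (13). This contradicts the definition of $\gamma_c$. The constant $\Lambda$ is chosen independently of $l$, and $l$ is then taken large.

*Step 1 (cutting off the future).* For a cut time $n$, write $v=v^-+v^+$, where $v^-$ is the part supported in $[1,n]$. By Lemma 1(a), for $t\le n$,

$$
\|Hv^+\|_t\le C_2\,\rho^{n-t}\sum_{i\ge1}\rho^i|v_{n+i}|. \tag{14}
$$

Choose $\sigma>0$ so that $\rho e^\sigma<1$ and $C_2\sum_{i\ge1}\rho^i(e^{2\sigma i}-1)^{1/2}\le\eta$. Require $\Lambda>\max\{4,8/\sigma\}$.

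For $t\ge l$, the function $F(t)=\log\|v\|_t$ is nondecreasing and satisfies $-l<F(t)\le\frac12\log t$. We claim that some $n\in[\Lambda l/2,\Lambda l]$ satisfies

$$
|F(t)-F(n)|\le\sigma|t-n|\qquad\text{for all }t\ge l. \tag{15}
$$

For large $l$, the total increase of $F$ on $[l,2\Lambda l]$ is at most $2l$. Consider the values of $n$ that violate (15) at some $t\in(n,2\Lambda l]$. Cover them greedily, from left to right, by disjoint intervals $[n,t)$. On each such interval, $F(t)-F(n)$ exceeds $\sigma$ times its length. So there are at most $2l/\sigma$ such values. By the symmetric argument, at most $2l/\sigma$ values violate (15) at some $t\in[l,n)$.

Since $4l/\sigma<\Lambda l/2$, some $n$ in the stated range has neither kind of violation. For $t>2\Lambda l$ and large $l$, we also have $F(t)-F(n)\le l+\frac12\log t\le\sigma t/2\le\sigma(t-n)$. This proves the claim.

By (15), $|v_{n+i}|^2\le(e^{2\sigma i}-1)\|v\|_n^2$, and $\|v\|_n\le e^{\sigma(n-t)}\|v\|_t$ for $l\le t\le n$. Hence (14) gives $\|Hv^+\|_t\le\eta\|v\|_t$ in that range. Also $e^{-\Lambda l}\le\eta\|v\|_t$ there. For $t<l$, we use (14) with $|v_s|\le1$. The hypothesis of the lemma now implies

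$$
\big(1-(\gamma+1)\eta\big)\|v\|_t\le\gamma\|Hv^-\|_t\qquad(l\le t\le n), \tag{16}
$$

$$
\|v\|_t\le\gamma\|Hv^-\|_t+\varepsilon\qquad(1\le t<l), \tag{17}
$$

where $\varepsilon=e^{-\Lambda l}+C\rho^{(\Lambda/2-1)l}$.

*Step 2 (removing the additive error).* By Lemma 1(b), there is $j\in[l,l+\nu)$ with $|g_j|\ge e^{-Al}$. Let $\psi$ be a unit pulse at time $j$. Since $|(H\psi)_1|=|g_j|$,

$$
e^{-Al}\le\|H\psi\|_t\le1\qquad\text{for all }t\ge1 .
$$

Consider the $l$ amplitudes $\vartheta=\eta^{2i}e^{-l}$, for $i=1,\dots,l$. For each $t<l$, at most one of them puts the ratio $\|Hv^-\|_t/(\vartheta\|H\psi\|_t)$ in the interval $(\eta,1/\eta)$. So some amplitude avoids this interval for every $t<l$. Fix it, and set $v'=v^-+\vartheta\psi$. The triangle inequality gives

$$
\|Hv'\|_t\ge(1-\eta)\max\big\{\|Hv^-\|_t,\ \vartheta\|H\psi\|_t\big\}\qquad(t<l).
$$

Take $\Lambda$ large enough, in terms of $\eta$, $A$, and $\rho$, that $\varepsilon\le\eta^{2l+1}e^{-(A+1)l}$ for all large $l$. Then $\varepsilon\le\eta\vartheta\|H\psi\|_t$. For $t<l$ we have $\|v'\|_t=\|v\|_t$, so (17) gives

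$$
\|v'\|_t\le\frac{\gamma+\eta}{1-\eta}\,\|Hv'\|_t .
$$

For $l\le t\le n$ we have $\vartheta\le\eta\|v\|_t$. By (16),

$$
\|v'\|_t\le(1+\eta)\|v\|_t,\qquad\gamma\|Hv'\|_t\ge\big(1-(2\gamma+1)\eta\big)\|v\|_t .
$$

Finally, $v'$ is supported in $[1,n]$ for large $l$, and it is nonzero because $\vartheta<\|v\|_l$. So $v'$ satisfies (2) with the larger number in (13), which is the required contradiction. ∎

### A.7 Proof of Lemma 3

Process $t=1,\dots,n$ in order. The hypothesis allows a greedy choice of numbers $\mu_{ts}\ge0$, for $s\le t$, such that

$$
\sum_s\mu_{ts}=|v_t|^2,\qquad\sum_t\mu_{ts}\le\gamma^2|q_s|^2 .
$$

Set $\Delta_{ts}=\mu_{ts}\,v_tq_s^\top/(|v_t|^2|q_s|^2)$ when $\mu_{ts}>0$, and set $\Delta_{ts}=0$ otherwise. Then $\Delta q=v$. For any vectors $x$ and $x'$, the Cauchy–Schwarz inequality gives

$$
|x^\top\Delta x'|\le\sum_{\mu_{ts}>0}\mu_{ts}\,\frac{|x_t|}{|v_t|}\,\frac{|x'_s|}{|q_s|}\le\gamma\,|x|\,|x'| .
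$$

Hence $\|\Delta\|\le\gamma$. ∎
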